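# The Exact Regret Exponent of Optimistic Tree Search on Oversized Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic methods handle large-scale black-box problems by growing a partitioning tree over a random embedding. The effective dimension $d$ is seldom known, so the embedding dimension $k$ is often larger. This paper determines the best worst-case regret exponent that an optimistic search can then have. We consider noiseless Lipschitz objectives with near-optimality dimension $z\in(0,d)$ in the effective subspace, one Gaussian embedding (unclipped, or clipped with an axis-aligned effective subspace), and the usual coordinate-wise tree with an odd partition factor. A search is *optimistic* if it never expands a leaf while a shallower leaf has a better value.

We prove that every such search has worst-case regret at least $v^{-\rho-o(1)}$ after $v$ evaluations, where $\rho$ is the first peak of an explicit linear recurrence. A new optimistic search, tuned to $(k,d,z)$, attains this exponent with high probability when the embedding is scaled to reach the optimum. For $z\ge d/5$ we have $\rho=k/(d(k-d+z))$, which is $k/d$ times the exponent given by the near-optimality analysis. For $k>d$ and $z\to0$ we have $\rho\sim1/\sqrt{z(k-d)}$, against $1/z$ for $k=d$.

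## 1 Introduction

**Problem.** We study the minimization of a black-box function $f$ over $\mathcal X=[-1,1]^n$ or $\mathcal X=\mathbb R^n$, where $n$ is large and
$$f(\mathbf x)=\psi(U\mathbf x)$$
for an unknown matrix $U\in\mathbb R^{d\times n}$ with orthonormal rows. An algorithm has a budget of $v$ exact evaluations. If $f^*_v$ is the best value it sees and $f^*$ is the minimum, its *regret* is
$$r(v)=f^*_v-f^*.$$

Al-Dujaili and Suresh (2017) approach this problem with EmbeddedHunter, an optimistic tree search over a randomly embedded $k$-dimensional box. They bound its regret through a near-optimality dimension, taking $k=d$, and examine $k\ne d$ by experiment. We ask how far a bound of this kind can be improved when $k\ge d$, either by a sharper analysis or by any other optimistic way of growing the tree.

**Related Work.** Two lines of research bear on the question.

*Optimistic* algorithms include DOO and SOO (Munos 2011) and SequOOL (Bartlett, Gabillon, and Valko 2019). Up to logarithms, their regret is at most $v^{-1/\hat d}$, where $\hat d$ is the near-optimality dimension of the function on the partitioned space. Lower bounds in terms of $\hat d$ are known (Fiegel, Gabillon, and Valko 2020), but they let the adversary choose that function freely. An embedded function is constant along random directions, which the adversary does not control. It is also a familiar observation that partition methods can waste their budget on a suboptimal basin (Jones and Martins 2021). Our hard instance quantifies this effect.

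*Embedding* algorithms go back to Wang et al. (2016), who left the regret of their Bayesian method for $k>d$ unanalyzed. RESOO (Qian and Yu 2016) runs SOO on several fixed embeddings, whereas EmbeddedHunter redraws the embedding at each evaluation. These two are the closest works to ours. For a fixed embedding, their analyses give the exponent $1/\hat d$, where
$$\hat d=k-d+z$$
and $z$ is the near-optimality dimension of $\psi$. Later methods avoid redundant dimensions by increasing $k$ gradually (Cartis, Massart, and Otemissov 2023; Qian et al. 2026) or by learning the partition (Sunkara and Tripathy 2026). These works do not give a lower bound for the whole class of optimistic searches.

**Our Contributions.** In the setting of Section 2, and for all $k\ge d$ and $0<z<d$, we find the optimal exponent $\rho=\rho(k,d,z)$ of that class.

- No optimistic search beats the exponent $\rho$ in the worst case, even if it is told $f$ and the embedding (Theorem 1). The hard function depends on the budget, but not on the search or the embedding.
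- An optimistic search that alternates between branching and waiting attains $\rho$ with high probability, provided the embedding reaches the optimum (Theorem 2). Its schedule depends on $(k,d,z)$.
- For $z\ge d/5$, the exponent $1/\hat d$ can be multiplied by exactly $k/d$, and SOO is optimal in the class. For $k>d$, a larger gain is possible exactly when $z$ is below an explicit threshold. As $z\to0$, one redundant dimension reduces the optimal exponent from $1/z$ to about $1/\sqrt z$.

Section 2 sets up the model and Section 3 describes the new search. Section 4 states the results, and Section 5 evaluates the exponents in a few cases. The lemmas are proved in the supplemental material.

## 2 Optimism Meets Redundant Dimensions

**Notation.** Let $\mathcal Y=[-\frac12,\frac12]^k$, and let $A\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,\sigma^2)$ entries. The parameter $\sigma$ absorbs the size of the search box. The matrix $B=UA\in\mathbb R^{d\times k}$ also has independent $\mathcal N(0,\sigma^2)$ entries, whatever $n$ and $U$ are. We call $By$ the *image* of $y$. The embedded objective is
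$$g(y)=\psi(By).$$

This equals $f(Ay)$ when $\mathcal X=\mathbb R^n$. It also covers the case in which $Ay$ is clipped to $[-1,1]^n$ and $U$ selects $d$ coordinates, with $\psi$ extended from $[-1,1]^d$ by clipping. We do not treat clipping with other subspaces.

**Assumption 1.** The function $\psi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and attains its minimum $f^*$ at some $u^*\in[-1,1]^d$.

**Assumption 2.** For $0<\theta\le1/C$, the set $\{\psi\le f^*+\theta\}$ can be covered by $C\theta^{-z}$ balls of radius $\theta$.

Denote this class by $\mathcal F(z,C)$. A nondegenerate quadratic minimum has $z=d/2$. In the clipped case, Assumption 2 requires the minimizers to be interior.

Our upper bounds hold on the event
$$\mathcal R=\{[-1,1]^d\subseteq B(\tfrac12\mathcal Y)\}.$$
Its probability does not depend on $n$ and tends to 1 as $\sigma\to\infty$.

Constants and $o(\cdot)$ terms may depend on $k,d,z,C,\sigma$, on the partition factor and, unless stated otherwise, on $B$. They never depend on $n$, on $\psi\in\mathcal F(z,C)$, or on the search.

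**The tree.** Fix an odd $K\ge3$. Expanding a leaf splits its cell into $K$ equal parts and evaluates $g$ at their centers, the *base points*. Coordinates are split cyclically. Thus a node of depth $h$ is a string of integer *digits* $w_1,\dots,w_h$ with $|w_t|\le(K-1)/2$, and its base point is
$$\sum_{t\le h}w_tK^{-\lceil t/k\rceil}e_{i(t)},\qquad i(t)\equiv t \pmod k .$$
The *level* of $w_t$ is $\lceil t/k\rceil$. The base points at depth $kl$ are the points of $K^{-l}\mathbb Z^k\cap\mathcal Y$. The child with digit 0 is the *central child*, and it has its parent's base point.

**Definition 1.** A search is *optimistic* if it expands a leaf only when no leaf of smaller depth has a strictly smaller value.

The definition places no other restriction on the order of expansions. For a fixed matrix it includes the following algorithms.

- DOO expands a leaf minimizing $g-\delta(h)$ for a decreasing sequence $\delta$, so a shallower and better leaf would be preferred.
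- SOO and EmbeddedHunter sweep down the depths. They expand a leaf only if it is at least as good as everything expanded earlier in the sweep. After a depth is visited, this running minimum is at most the value of every leaf left there.
- SequOOL expands the best leaves of each depth under non-increasing quotas. If a leaf is left over, a full quota of nodes no worse than it was expanded. Their central children suffice to fill the next quota, and so on.

**Why the matrix is fixed.** Redrawing the matrix gives no exponent above $1/d$, even on a cone.

**Proposition 1.** *Let $u^*=e_1/2$. There is a constant $C_d$, depending only on $d$, such that*
$$\Pr[\|By-u^*\|\le\epsilon]\le C_d\,\epsilon^d\qquad\text{for all }y\in\mathbb R^k,\ 0<\epsilon\le\tfrac14. \tag{1}$$
*Hence a method that draws a new matrix after choosing each point has $\Pr[r(v)\le\epsilon]\le C_dv\epsilon^d$ on $\psi(u)=\min\{\|u-u^*\|,\frac12\}$.*

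*Proof.* The probability in (1) is zero if $y=0$. Otherwise $By\sim\mathcal N(0,t^2I_d)$ for some $t>0$. Its density on the ball is at most $\sup_t(2\pi t^2)^{-d/2}e^{-1/(32t^2)}<\infty$. For the second claim, condition on the past and take a union bound. ∎

## 3 PulsedSearch

Put
$$\kappa=k/d,\qquad \zeta=\hat d/\kappa,\qquad\text{so that}\qquad \zeta-z=(d-z)(1-1/\kappa).$$

**Branching and waiting.** The idea is as follows. Splitting a cell for $t$ levels creates $K^{kt}$ base points, whose images spread over only $d$ dimensions. The best of them therefore gains about $\kappa t$ levels of accuracy. A search can then keep only the most accurate nodes and follow their central children until the cell size catches up. This pause removes most of the redundant copies of the optimum. It also has a cost, because nodes in a flat basin begin to multiply before the pause ends.

**The exponent.** Suppose that round $i$ reaches accuracy $K^{-\alpha_i}$, with $\alpha_0=0$. We will show that in the worst case it costs about $K^{\Phi_i(\alpha)}$ expansions, where
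$$\Phi_i(\alpha)=\zeta(\alpha_i-\alpha_{i-1})+z\alpha_{i-1}+\kappa z\sum_{j<i}\alpha_j. \tag{2}$$
The last term is the accumulated cost of the earlier pauses.

**Definition 2.** Define $a_0=0,a_1,a_2,\dots$ by $\Phi_i(a)=1$ for all $i\ge1$. Let $m^*$ be the first $m\ge1$ with $a_{m+1}\le a_m$, and set $\rho=a_{m^*}$.

We have $a_1=1/\zeta$. The index $m^*$ exists, since an increasing sequence would satisfy $1\ge\kappa z(i-1)a_1$ for every $i$.

**The schedule.** Given a large parameter $V$ and a number of rounds $m\le m^*$, put
$$\alpha_j=\lfloor a_jV\rfloor,\qquad \beta_j=\alpha_{j-1}+\Big\lceil\frac{\alpha_j-\alpha_{j-1}}{\kappa}\Big\rceil,\qquad \Gamma=K^{\sqrt V}.$$
Round $j$ branches from level $\alpha_{j-1}$ to level $\beta_j$ and waits until level $\alpha_j$. Accordingly, let
$$s(h)=\begin{cases}\alpha_j&\text{if }k\beta_j\le h\le k\alpha_j\text{ for some }1\le j\le m,\\ h/k&\text{otherwise.}\end{cases}$$

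> **Algorithm 1: PulsedSearch**
>
> **Input:** $g$, the budget $v$, and $V$. Take $m=m^*$.
>
> 1. Evaluate the root.
> 2. For $h=0,1,\dots,k\beta_m-1$, while the budget lasts:
>    - let $\nu$ be the best value seen so far;
>    - expand every leaf of depth $h$ with value at most $\nu+\Gamma K^{-s(h)}$.
> 3. Return the best value seen.

The threshold $\nu+\Gamma K^{-s(h)}$ never increases, so PulsedSearch is optimistic.

## 4 Theoretical Analysis

Throughout, $k\ge d$ and $0<z<d$. We begin with the properties of $\rho$ and of randomly projected grids.

**Lemma 1.**

(a) *If $0=\alpha_0\le\dots\le\alpha_m$ and $\Phi_i(\alpha)\le V$ for $1\le i\le m$, then $\alpha_m\le\rho V$.*

(b) *We have $\rho\ge\kappa/\hat d$, with equality if and only if*
$$z\ge z_0:=\frac{d(\kappa-1)}{\kappa^2+\kappa-1}.$$
*Moreover, $z_0\le d/5$.*

(c) *If $k>d$, then $\rho<1/z$, and $\rho\sim1/\sqrt{z(k-d)}$ as $z\to0$.*

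**Lemma 2.** *For almost every $B$ there is a constant $M$ such that the following hold for all $Q\ge3$.*

(a) *Every nonzero $q\in\mathbb Z^k$ with $\|q\|_\infty\le Q$ has $\|Bq\|\ge Q^{1-\kappa}/(M\log^2Q)$.*

(b) *For every $y\in\mathbb R^k$, some $q\in\mathbb Z^k$ has $\|q-y\|_\infty\le Q$ and $\|B(q-y)\|\le MQ^{1-\kappa}\log^MQ$.*

(c) *An axis-parallel cube of side $Q$ has at most $MQ^{k-d}$ integer points with images in a given unit ball.*

Lemma 2 is classical. Part (a) is the convergence case of the Khintchine–Groshev theorem, and part (b) is a transference argument (see Cassels 1957).

### The lower bound

Let $p=d/(d-z)$ and $u^*=e_1/2$. For a large integer $\Lambda$, put $\varepsilon=K^{-\Lambda}$ and
$$\psi_\Lambda(u)=\min\Big\{\|u-u^*\|,\ \ \frac\varepsilon2+\frac{\|u\|^p}{p},\ \ \frac1{2p}\Big\}. \tag{3}$$
This function has a sharp optimum $f^*=0$ at $u^*$ and a flat, slightly worse basin at the origin.

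It is 1-Lipschitz. It is constant on $\{\|u\|\ge1\}$, so clipping does not change it. For $\theta<1/(2p)$, its $\theta$-sublevel set lies in two balls of radii $\theta$ and $(p\theta)^{1/p}$. Since $d(1-1/p)=z$, it belongs to $\mathcal F(z,C)$ for a constant $C=C(d,z)$.

Call a node a *hit* if its image is within $\varepsilon$ of $u^*$. Until a hit is created, the regret is at least $\varepsilon/2$.

Suppose an optimistic search first creates a hit at its $N$th expansion. Let this hit have depth $H$ and digits $w_1,\dots,w_H$, and let $y_0,\dots,y_H$ be the base points along its branch. For $t>H$ put $w_t=0$ and $y_t=y_H$. For $h\le H-2$ define
$$\theta_h=\max\{g(y_i):h<i<H\}.$$
A level in $\{1,\dots,\Lambda\}$ is *active* if the hit has a nonzero digit of that level. Level 0 is also declared active.

Lemmas 3–5 hold for almost every $B$ once $\Lambda$ is large enough. The first of them says which other nodes the search must expand.

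**Lemma 3.**

(a) *Let a node of depth $h\le H-2$ have base points $\xi_0,\dots,\xi_h$ along its branch. If $g(\xi_j)<\theta_j$ for all $j\le h$, then this node is expanded before the hit is created.*

(b) *There is a constant $c>0$ such that, if $\beta$ is active and $0\le h<k(\beta-1)$, then $h\le H-2$ and $\theta_h\ge\varepsilon/2+cK^{-\beta}$.*

We now read a sequence of rounds off the digits of the hit. For an active level $\beta$, let $\beta^+$ be the next active level, or $\Lambda$ if there is none. Let $E$ be a large constant, fixed in the proof of Lemma 5. *Select* the last active level and every active level with
$$\beta<\beta^+/p+E.$$

For the lower bound, let $0=\beta_1<\dots<\beta_m$ denote the selected levels, and put
$$\alpha_0=0,\qquad\alpha_j=\beta_j^+,\qquad F_i=\sum_{j=1}^i(\beta_j-\alpha_{j-1}).$$
Then $\alpha_{j-1}\le\beta_j\le\alpha_j$ and $\alpha_m=\Lambda$. For $j<m$, the level $\alpha_j$ is active and $\beta_{j+1}\ge\alpha_j>p(\beta_j-E)$. Since $p>1$, it follows that $m=O(\log\Lambda)$.

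The next two lemmas show that the hit needs many branching levels, and that these levels force many expansions in the flat basin.

**Lemma 4.** *For $0\le i\le m$, we have $F_i\ge\alpha_i/\kappa-o(\Lambda)$.*

**Lemma 5.** *For $1\le i\le m$,*
$$\log_KN\ \ge\ kF_i-(d-z)\beta_i+\kappa z\sum_{j<i}\alpha_j-O(\log\Lambda).$$

**Theorem 1.** *Let $\gamma>0$. For each budget $v$ there is a function in $\mathcal F(z,C(d,z))$, chosen before $A$, with the following property. Almost surely, for all large $v$, every optimistic search on this function has*
$$r(v)\ge v^{-\rho-\gamma}.$$

*Proof.* We have $\beta_i=\alpha_{i-1}+F_i-F_{i-1}$. By Lemma 4,
$$\begin{aligned}kF_i-(d-z)\beta_i&=\hat dF_i+(d-z)F_{i-1}-(d-z)\alpha_{i-1}\\&\ge\zeta\alpha_i-(\zeta-z)\alpha_{i-1}-o(\Lambda).\end{aligned}$$
Lemma 5 now gives $\Phi_i(\alpha)\le\log_KN+o(\Lambda)$ for all $i\le m$. Lemma 1(a) yields
$$\Lambda\le\rho\log_KN+o(\Lambda).$$
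Take $\Lambda=\lfloor(\rho+\gamma/2)\log_Kv\rfloor$. For large $v$ this forces $N>v$. Each expansion costs at least one evaluation, so no hit is created within the budget. Hence $r(v)\ge K^{-\Lambda}/2\ge v^{-\rho-\gamma}$. ∎

Because the conclusion is almost sure, it also holds for any fixed number of independent runs, as in RESOO.

### The upper bound

We return to the schedule of Section 3. The next two lemmas hold for almost every $B$ in $\mathcal R$ once $V$ is large enough.

**Lemma 6.** *Let $m\le m^*$ and $\psi\in\mathcal F(z,C)$. There is a branch of depth $k\beta_m$ whose base points satisfy*
$$g(y_h)\le f^*+\Gamma K^{-s(h)}\qquad\text{for all }h\le k\beta_m.$$

**Lemma 7.** *Let $\psi\in\mathcal F(z,C)$. Outside an event of probability at most $m^*/V$, PulsedSearch with no budget limit makes at most $K^{V+o(V)}$ expansions.*

**Theorem 2.** *Let $0<\gamma<\rho$, and run PulsedSearch with $V=(1-\frac{\gamma}{2\rho})\log_Kv$. For every $C$,*
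$$\sup_{\psi\in\mathcal F(z,C)}\Pr\big[\mathcal R\text{ holds and }r(v)>v^{-\rho+\gamma}\big]\longrightarrow0\qquad(v\to\infty).$$

*Proof.* Work on $\mathcal R$ and outside the event of Lemma 7. For large $v$ the budget is not exhausted. Since $\nu\ge f^*$, the search creates the whole branch of Lemma 6. Therefore
$$r(v)\le\Gamma K^{-\alpha_{m^*}}=v^{-\rho+\gamma/2+o(1)}.$$
The budget $v_0(B)$ from which the claimed bound follows is almost surely finite and does not depend on $\psi$. The probability in the theorem is thus at most $m^*/V+\Pr[v<v_0(B)]$, which tends to zero. ∎

The case of a single round also sharpens the analysis of the existing sweeps. As in Al-Dujaili and Suresh (2017), an *iteration* is one visit to one depth.

**Corollary 1.** *Run SOO, or EmbeddedHunter with its matrix held fixed, for $t$ iterations with maximum depth $\lceil\log^2t\rceil$. Almost surely on $\mathcal R$, the regret is at most $t^{-\kappa/\hat d+o(1)}$ for all $\psi\in\mathcal F(z,C)$.*

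An iteration of SOO uses at most $K$ evaluations. By Lemma 1(b) and Theorem 1, SOO therefore has the optimal exponent among optimistic searches whenever $z\ge z_0$. An iteration of EmbeddedHunter can expand several leaves, so its bound is in iterations only, like the original one.

## 5 Numerical Illustration

The table evaluates the exponents at $k=10$, the value in the mismatch experiment of Al-Dujaili and Suresh (2017). The entries are computed from the formulas, and no experiments were run. Larger exponents mean faster convergence.

| $d$ | $z$ | Earlier guarantee $1/\hat d$ | Ceiling with redrawn matrices $1/d$ | **Optimal exponent $\rho$** | Rounds $m^*$ | Exponent $1/z$ at $k=d$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 0.111 | 0.500 | **0.556** | 1 | 1 |
| 8 | 4 | 0.167 | 0.125 | **0.208** | 1 | 0.25 |
| 5 | 2.5 | 0.133 | 0.200 | **0.267** | 1 | 0.4 |
| 5 | 0.5 | 0.182 | 0.200 | **0.529** | 2 | 2 |
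| 5 | 0.1 | 0.196 | 0.200 | **1.280** | 5 | 10 |

The first three rows have $z=d/2$, and a plain sweep is optimal there. In the last two rows the optimal exponent exceeds $\kappa/\hat d$, but it stays far below $1/z$.

## 6 Conclusion

We have determined the best regret exponent of optimistic search on a fixed Gaussian embedding of dimension $k\ge d$. For $k>d$ it lies strictly between the near-optimality guarantee $1/\hat d$ and the intrinsic exponent $1/z$.

The lower bound concerns the optimistic rule on the standard tree. A method that changes the tree or the embedding dimension, or that passes over better shallow leaves, is not covered. Theorem 1 shows that some such departure is needed to recover $1/z$. The results are asymptotic for fixed $k$, $d$ and $z$, and clipping with a general effective subspace remains untreated.

## Supplemental Material

### A.1 Proof of Lemma 1

(a) Extend sequences by zero to indices $i\le0$. The map $\alpha\mapsto(\Phi_i(\alpha))_i$ is linear, commutes with the shift, and is triangular with diagonal $\zeta>0$. It sends the sequence $b_i=a_i-a_{i-1}$ to $(1,0,0,\dots)$. Hence every sequence satisfies
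$$\alpha_m=\sum_{i=1}^mb_{m+1-i}\,\Phi_i(\alpha). \tag{4}$$
The numbers $b_1,\dots,b_{m^*}$ are positive and sum to $\rho$. Since $V\ge\Phi_1(\alpha)\ge0$, this proves the claim for $m\le m^*$.

For $m>m^*$, put $j=m-m^*$ and replace $\alpha_1,\dots,\alpha_{j-1}$ by zeros. The new sequence has $\Phi_i=0$ for $i<j$, $\Phi_j=\zeta\alpha_j\ge0$, and $\Phi_i\le V$ for $j<i\le m$. Since $b_{m^*+1}\le0$, identity (4) again gives $\alpha_m\le\rho V$.

(b) Subtracting consecutive equations $\Phi_i(a)=1$ gives
$$\zeta b_{i+1}=(\zeta-z)b_i-\kappa za_i\qquad(i\ge1). \tag{5}$$
We have $\rho\ge a_1=\kappa/\hat d$, with equality exactly when $b_2\le0$. By (5), this means $\zeta\le(1+\kappa)z$, which rearranges to $z\ge z_0$. The bound on $z_0$ follows from $\kappa^2+\kappa-1-5(\kappa-1)=(\kappa-2)^2\ge0$.

(c) If $k>d$ then $\zeta>z$. Hence $1=\Phi_{m^*}(a)\ge\zeta b_{m^*}+za_{m^*-1}>z\rho$.

As $z\to0$, $\zeta$ tends to a positive limit. For small $z$, the solution of (5) is
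$$a_i=\frac{\tau^{i-1}\sin(i\omega)}{\zeta\sin\omega},\qquad\tau=\sqrt{1-z/\zeta},\qquad\cos\omega=\frac{2-(1+\kappa)z/\zeta}{2\tau}.$$
Here $\cos\omega=1-\kappa z/(2\zeta)+O(z^2)$, so $\omega\sim\sqrt{\kappa z/\zeta}$. For $0<i\omega<\pi$, the inequality $a_{i+1}\le a_i$ is equivalent to
$$\cot(i\omega)\le\frac{1-\tau\cos\omega}{\tau\sin\omega}=O(\sqrt z).$$
Thus $m^*\omega\to\pi/2$ and $\tau^{m^*}\to1$. It follows that $\rho\sim1/(\zeta\omega)\sim(z\hat d)^{-1/2}\sim(z(k-d))^{-1/2}$. ∎

### A.2 Proof of Lemma 2

(a) For $q\ne0$ we have $Bq\sim\mathcal N(0,\sigma^2\|q\|^2I_d)$. So the event
$$\|Bq\|\le\|q\|_\infty^{1-\kappa}/\log^2(2+\|q\|_\infty)$$
has probability $O\big(\|q\|_\infty^{-k}\log^{-2d}(2+\|q\|_\infty)\big)$. This is summable over $q$. By Borel–Cantelli, almost surely only finitely many of these events occur. Also $Bq\ne0$ for all $q\ne0$ almost surely. Since $\kappa\ge1$, the claim follows.

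(b) For $P\ge3$, consider the symmetric convex body
$$\mathcal C=\{x:\|x\|_\infty\le P,\ \|Bx\|\le P^{1-\kappa}\}.$$
It contains the product of a ball of radius $\Omega(P)$ in $\ker B$ and a ball of radius $\Omega(P^{1-\kappa})$ in $(\ker B)^\perp$. Its volume is therefore $\Omega(1)$.

Let $\lambda_i$ be the least $\lambda$ such that $\lambda\mathcal C$ contains $i$ linearly independent integer vectors. Minkowski's second theorem states that $\lambda_1\cdots\lambda_k\operatorname{vol}(\mathcal C)\le2^k$. Part (a) gives $\lambda_1=\Omega(\log^{-2}P)$, so $\lambda_k=O(\log^{2k}P)$.

Write $y$ as a real combination of $k$ independent integer vectors in $\lambda_k\mathcal C$, and round the coefficients. This gives $q\in\mathbb Z^k$ with $q-y\in k\lambda_k\mathcal C$. For large $Q$, take $P=Q/\log^{2k+1}Q$. For bounded $Q$, take the nearest integer point and enlarge $M$.

(c) The first $d$ columns of $B$ are almost surely independent. Once the last $k-d$ coordinates of $q$ are fixed, only $O(1)$ choices of the others put $Bq$ in the ball. ∎

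### A.3 Proof of Lemma 3

(a) Let $i(j)$ be the least index in $\{j+1,\dots,H-1\}$ with $g(y_{i(j)})=\theta_j$. It is non-decreasing in $j$. Let $T_j$ be the time at which the hit's ancestor of depth $i(j)$ is expanded. Then $T_j$ is non-decreasing too.

We show by induction that the given node's ancestor of depth $j$ is expanded before $T_j$. This ancestor is in the tree just before time $T_j$, because it is the root or its parent was expanded before $T_{j-1}$. It is shallower and strictly better than the leaf expanded at time $T_j$. By Definition 1, it is not a leaf at that time.

(b) Choose a nonzero digit $w_t$ of level $\beta$. Then $h+2\le t\le H$, so
$$\theta_h\ge g(y_i)\qquad\text{for }t-1\le i\le H-1.$$

We have $\|By_i-u^*\|\le\varepsilon+O(K^{-i/k})$. Also $\psi_\Lambda(u)=\|u-u^*\|$ on a neighborhood of $u^*$ that does not depend on $\Lambda$. So there is a constant $h_0$ such that $g(y_i)=\|By_i-u^*\|$ for all $i\ge h_0$.

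Almost surely no base point has image $u^*$, and there are finitely many nodes of depth at most $h_0$. Hence $H>h_0$ for large $\Lambda$, and $g(y_{h_0})$ is at least a positive constant. The parent of the first hit is not a hit, so $\theta_h\ge g(y_{H-1})>\varepsilon$.

If $t\le h_0$, then $\theta_h\ge g(y_{h_0})$. If $t>h_0$, then
$$g(y_{t-1})+g(y_t)\ge\|B(y_t-y_{t-1})\|\ge K^{-\beta}\min_i\|Be_i\|.$$
Both terms on the left are at most $\theta_h$; for $t=H$, use $g(y_H)\le\varepsilon<\theta_h$. In either case $\theta_h\ge2cK^{-\beta}$ for a constant $c>0$. Averaging this with $\theta_h>\varepsilon$ proves the claim. ∎

### A.4 Proof of Lemma 4

There are at most $(\Lambda+1)^{2\sqrt\Lambda}$ nonempty sets $J\subseteq\{0,\dots,\Lambda\}$ that are unions of at most $\sqrt\Lambda$ intervals. For each of them, at most $K^{k|J|}$ base points have all their nonzero digits at levels in $J$.

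By (1), the probability that some such set and point $y$ satisfy
$$\|By-u^*\|\le K^{-\kappa|J|-\Lambda^{2/3}}$$
is at most $C_d(\Lambda+1)^{2\sqrt\Lambda}K^{-d\Lambda^{2/3}}$. This is summable in $\Lambda$. Almost surely, therefore, no such pair exists for large $\Lambda$.

The case $i=0$ of the lemma is trivial. For $i\ge1$, take $J=\bigcup_{j\le i}\{\alpha_{j-1},\dots,\beta_j\}$. It is a union of $O(\log\Lambda)$ intervals, and $|J|\le F_i+i$. It contains the level of every nonzero digit of $y_{k\beta_i}$. All later nonzero digits of the hit have level at least $\alpha_i$, so
$$\|By_{k\beta_i}-u^*\|\le\varepsilon+O(K^{-\alpha_i})=O(K^{-\alpha_i}).$$
Hence $\alpha_i\le\kappa(F_i+i)+\Lambda^{2/3}+O(1)$. ∎

### A.5 Proof of Lemma 5

If $\beta_i\le2$, the explicit terms on the right are bounded and the claim is trivial. Assume $\beta_i>2$. For $j\le i$, define the block of levels
$$I_j=\{l\in\mathbb Z:\ \alpha_{j-1}/p+E<l\le\beta_j-2\}.$$
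The block $I_1$ is empty. The blocks are disjoint because $\beta_{j-1}<\alpha_{j-1}/p+E$. Since $1-1/p=z/d$,
$$k\sum_{j\le i}|I_j|\ge kF_i+\kappa z\sum_{j<i}\alpha_j-O(\log\Lambda). \tag{6}$$

Put $R=K^{-\beta_i/p-E}$. Let $\Xi$ be the set of nodes of depth $k(\beta_i-2)$ whose nonzero digits have levels in $\bigcup_jI_j$ and whose base points satisfy $\|B\xi\|\le R$.

*The set $\Xi$ is large.* We use Dirichlet's pigeonhole argument. The digits of a nonempty block $I_j$ represent exactly the vectors $K^{-(\beta_j-2)}q$ with $q\in\mathbb Z^k$ and $\|q\|_\infty\le(K^{|I_j|}-1)/2$. In each block, keep only the $q$ with nonnegative entries. This leaves at least $2^{-ki}K^{k\sum_j|I_j|}$ base points. The difference of any two of them is again a base point with digits in the same blocks.

Their images lie in the bounded set $B\mathcal Y$, which splits into $O(R^{-d})$ pieces of diameter at most $R$. Take the base points whose images lie in the fullest piece, and subtract one of them from all of them. The differences are distinct members of $\Xi$. Thus
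$$\log_K|\Xi|\ge k\sum_{j\le i}|I_j|-(d-z)\beta_i-O(\log\Lambda). \tag{7}$$

*Every node of $\Xi$ is expanded.* Let $\xi\in\Xi$, and let $\xi_h$ be the base point of its ancestor at depth $h\le k(\beta_i-2)$. We claim that some active level $\beta$ satisfies
$$h<k(\beta-1),\qquad\|B\xi_h\|\le M'K^{-\beta/p-E}, \tag{8}$$
where the constant $M'$ does not depend on $E$.

If $\xi_h=\xi$, take $\beta=\beta_i$. Otherwise, let $l\in I_j$ be the level of the first nonzero digit of $\xi$ after depth $h$. Let $\beta$ be the least active level above $l$. Then $\beta\le\beta_j\le\beta_i$ and $h<kl\le k(\beta-1)$. We also have $l\ge\beta/p+E$, as the following two cases show.

- If $l<\alpha_{j-1}$, then $\beta\le\alpha_{j-1}$, and the definition of $I_j$ gives the inequality.
- If $l\ge\alpha_{j-1}$, the largest active level $\beta'\le l$ lies in $[\alpha_{j-1},\beta_j)$. It is not selected, and its next active level is $\beta$. So $l\ge\beta'\ge\beta/p+E$.

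Since $\|B\xi_h\|\le R+O(K^{-l})$, claim (8) follows.

The constant $c$ of Lemma 3(b) does not depend on $E$ either. Fix $E>0$ so that $(M')^pK^{-pE}<c$. By (3), (8) and Lemma 3(b),
$$g(\xi_h)<\varepsilon/2+cK^{-\beta}\le\theta_h .$$
Lemma 3(a) now gives $N\ge|\Xi|$. Combining (6) and (7) completes the proof. ∎

### A.6 Proof of Lemma 6

We construct points $y^{(j)}\in K^{-\beta_j}\mathbb Z^k$ for $j=1,\dots,m$. On $\mathcal R$, there is $\tilde y^{(1)}\in\frac12\mathcal Y$ with image $u^*$. For $j\ge2$, let $\tilde y^{(j)}$ be the point with image $u^*$ that is nearest to $y^{(j-1)}$.

Apply Lemma 2(b) to $K^{\beta_j}\tilde y^{(j)}$ with $Q=K^{\beta_j-\alpha_{j-1}}/8$. Since $\alpha_{j-1}+\kappa(\beta_j-\alpha_{j-1})\ge\alpha_j$, we obtain $y^{(j)}$ with
$$\|y^{(j)}-\tilde y^{(j)}\|_\infty\le\tfrac18K^{-\alpha_{j-1}},\qquad\|By^{(j)}-u^*\|\le V^{O(1)}K^{-\alpha_j}.$$
As $B$ has rank $d$, it follows that $\|y^{(j+1)}-y^{(j)}\|\le V^{O(1)}K^{-\alpha_j}$.

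Put $y=y^{(m)}$. Then $\|y-y^{(j)}\|\le V^{O(1)}K^{-\alpha_j}$ for each $j$. Since $\|y^{(1)}\|_\infty\le3/8$, we have $y\in\mathcal Y$ for large $V$. So $y$ is a base point of depth $k\beta_m$.

Its ancestor $y_h$ is the point nearest to $y$ in the rectangular lattice of depth $h$. Hence $\|y_h-y\|=O(K^{-h/k})$. For $h\ge k\beta_j$ that lattice contains $y^{(j)}$, so also $\|y_h-y\|\le\|y^{(j)}-y\|$. In all cases,
$$\|By_h-u^*\|\le V^{O(1)}K^{-s(h)}\le\Gamma K^{-s(h)}.$$
Assumption 1 finishes the proof. ∎

### A.7 Proof of Lemma 7

Let $S_h=\{\psi\le f^*+2\Gamma K^{-s(h)}\}$. Call a node a *candidate* if, for each depth $h$ along its branch (including its own), the image at that depth lies in $S_h$. The search creates the branch of Lemma 6, so $\nu\le f^*+\Gamma K^{-s(h)}$ at step $h$. Every expanded node is therefore a candidate.

The set $S_h\cap B\mathcal Y$ can be covered by $K^{zs(h)+o(V)}$ balls of radius $K^{-s(h)}$. If $2\Gamma K^{-s(h)}\le1/C$, this follows from Assumption 2 by covering each of its balls with $O(\Gamma^d)$ smaller ones. In that case the cover contains all of $S_h$ and does not depend on $B$. Otherwise $s(h)=O(\sqrt V)$, and we cover all of $B\mathcal Y$.

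Let $\mu_j$ be the largest number of candidates of depth $k\alpha_j$ with images in one ball of radius $K^{-\alpha_j}$. Thus $\mu_0=1$.

*Branching.* Let $k\alpha_{j-1}\le h<k\beta_j$, so that $s(h)=h/k$. Fix a ball of the cover, and consider the candidates of depth $h$ with images in it. Their ancestors at depth $k\alpha_{j-1}$ have images within $O(K^{-\alpha_{j-1}})$ of its center, so there are $O(\mu_{j-1})$ such ancestors. By Lemma 2(c), each contributes $O(K^{(k-d)(\beta_j-\alpha_{j-1})})$ descendants with images in the ball. The number of candidates of depth $h$ is thus at most
$$\mu_{j-1}K^{z\beta_j+(k-d)(\beta_j-\alpha_{j-1})+o(V)}=\mu_{j-1}K^{z\alpha_{j-1}+\zeta(\alpha_j-\alpha_{j-1})+o(V)}. \tag{9}$$

*Waiting.* Let $1\le j<m$. We show that, outside an event of probability at most $1/V$,
$$\mu_j\le\mu_{j-1}K^{\kappa z\alpha_j+o(V)}. \tag{10}$$

The set $S_h$ is the same for all $k\beta_j\le h\le k\alpha_j$. Let $\Sigma$ be the set of centers of its cover, which does not depend on $B$. Let $W$ be the union of the balls of radius $2K^{-\alpha_j}$ around these centers. Then
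$$|\Sigma|\le K^{z\alpha_j+o(V)},\qquad\operatorname{vol}(W)\le K^{-(d-z)\alpha_j+o(V)}.$$

Put $l=\max\{\beta_j,\lfloor(1-z/d)\alpha_j\rfloor\}$. A *word* is a choice of digits for the depths $k\beta_j+1,\dots,kl$. Each prefix of a word defines a displacement $\Delta$ of the base point. A pair consisting of a center $u\in\Sigma$ and a word is *admissible* if $u+B\Delta\in W$ for every prefix.

We first bound the expected number of admissible pairs. The error terms in this computation do not depend on $B$. If $l=\beta_j$, there is only the empty word. Otherwise $\operatorname{vol}(W)\le K^{-dl+o(V)}$. Classify words by the set $I$ of coordinates that have a nonzero digit, and by the level $t_i$ of the first nonzero digit in each coordinate $i\in I$. There are $V^{O(1)}$ classes, and a class has at most $\prod_{i\in I}K^{l-t_i+1}$ words.

Fix $u$ and a word, and reveal the columns of $B$ in the order in which the word first uses them. At the first use of coordinate $i$, the point $u+B\Delta$ is a known vector plus $wK^{-t_i}Be_i$, with $|w|\ge1$. Its conditional density is $O(K^{dt_i})$. So it lies in $W$ with conditional probability at most $K^{-d(l-t_i)+o(V)}$. The expected number of admissible words in the class is therefore at most
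$$\prod_{i\in I}K^{(1-d)(l-t_i)+o(V)}\le K^{o(V)}.$$
Sum over classes and centers, and apply Markov's inequality. With probability at least $1-1/V$, there are at most $K^{z\alpha_j+o(V)}$ admissible pairs.

Next we count candidates of depth $k\beta_j$. By Lemma 2(a), the descendants at this depth of one node of depth $k\alpha_{j-1}$ have images at least $V^{-O(1)}K^{-\alpha_j}$ apart. As before, $O(\mu_{j-1})$ such nodes can contribute to a given ball of radius $K^{-\alpha_j}$. So this ball contains the images of at most $\mu_{j-1}K^{o(V)}$ candidates of depth $k\beta_j$.

Now take a candidate of depth $kl$. Choose $u\in\Sigma$ within $K^{-\alpha_j}$ of the image of its ancestor at depth $k\beta_j$. Then $u$ and the candidate's word form an admissible pair, and the word and the ancestor determine the candidate. Hence there are at most $\mu_{j-1}K^{z\alpha_j+o(V)}$ candidates of depth $kl$.

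By Lemma 2(c), each of them has $O(K^{(k-d)(\alpha_j-l)})$ descendants of depth $k\alpha_j$ with images in a given ball of radius $K^{-\alpha_j}$. Since $\alpha_j-l\le z\alpha_j/d+1$ and $z+(k-d)z/d=\kappa z$, inequality (10) follows.

*Total.* By (9), (10) and (2), each branching depth of round $j$ has at most
$$K^{\Phi_j(\alpha)+o(V)}=K^{V+o(V)}$$
candidates. During a pause, the central child of a candidate is a candidate. The count at a waiting depth is thus at most the count at depth $k\alpha_j$, which is a branching depth of round $j+1$. Summing over the $O(V)$ depths proves the lemma. ∎

### A.8 Proof of Corollary 1

We use the counting argument of Munos (2011) with the schedule for $m=1$. For $j=1$, the proof of (9) counts all nodes of depth $h$ with images in $S_h$, whether or not they are candidates. So there are at most $K^{V+o(V)}$ such nodes over all depths $h<k\beta_1$.

Suppose that a sweep starts before the branch of Lemma 6 is complete. The deepest node of this branch in the tree is a leaf, of some depth $h<k\beta_1$. By the end of its visit to depth $h$, the sweep has expanded a node of depth $h'\le h$ with value at most $g(y_h)$. That node's image lies in $S_{h'}$.

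Each node is expanded once, so the branch is complete after $K^{V+o(V)}$ sweeps. The regret is then at most $\Gamma K^{-\alpha_1}=K^{-V/\zeta+o(V)}$.

Take $V=(1-\gamma)\log_Kt$ for a fixed $\gamma\in(0,1)$. For large $t$, the maximum depth exceeds $k\beta_1$, and $t$ iterations contain $\Omega(t/\log^2t)$ complete sweeps, which is enough. Since $\gamma$ is arbitrary and $1/\zeta=\kappa/\hat d$, the claim follows. ∎
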